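# Validating a Shape-Constrained Score Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A composite health score is often fitted under shape constraints, rescaled, and then used as a covariate in a risk model. Sample splitting makes the second step honest, but what it validates is a score built from half of the data. We ask how precisely one can validate the score built from all of the data. For least squares over any closed convex cone, the answer is as precisely as if half of the sample had been held out. One shrinks the in-sample slope by a degrees-of-freedom factor and multiplies its naive standard error by $\sqrt2$. With normal errors, the resulting 95% interval covers the positive part of the score's true slope in finite samples. The guarantee is conditional on the score and holds in every dimension, whether or not the constraints are correct. The constant $\sqrt2$ is minimax for additive scores with many components, and without convexity no constant need suffice. For logistic regression, the interval is uniformly valid in large samples, including when the components have no effect.

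**Short title:** Validation Without Sample Splitting

## 1 Introduction

A risk score is useful only if it keeps its association with the outcome in new people. This association is usually measured by the slope of the outcome on the score, which is too large when computed from the data that built the score.

Kravitz, Carroll and Ruppert (2019a), hereafter KCR, meet this problem when constructing a physical activity score. They fit the score to a random half of a cohort and estimate its slope from the other half. They show that averaging over many splits recovers the stacked estimating equation estimator to first order. That argument needs a well-identified score, so for testing whether the score has any effect they recommend the split-based test of Kravitz, Carroll and Ruppert (2019b). They note that they know of no exact confidence interval.

A study will publish one score, preferably fitted to the whole cohort. Its slope in new people is not the population parameter of the stacked equations, and it is not the slope of any half-sample score. This leads to our question. *With nothing held out, how precisely can the true slope of the published score be determined?*

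Two features of KCR's application make an answer possible. The expected relationships, such as "concave increasing" or "decreasing", define a convex cone. Also, rescaling to 0–100 discards the length of the fitted vector and keeps only its direction. The length is therefore left over for validation. We show that it is always worth at least half of a fresh sample, and that in the worst case it is worth no more.

Several ingredients are known. The point estimate is essentially the heuristic shrinkage factor of Copas (1983) and van Houwelingen and le Cessie (1990). The distribution of a projection's length given its direction was used for selective inference by Yang et al. (2016) for subspaces, and by Taylor, Loftus and Tibshirani (2016) for stratified convex sets. Our contribution concerns the precision of such inference.

Conditional intervals can be very long, and those of the polyhedral method typically have infinite expected length (Kivaranovic and Leeb, 2021). The closest positive result is that of Kivaranovic and Leeb (2020), for the data carving of Fithian, Sun and Taylor (2014). If a fraction $\pi$ of the data is used for selection, their interval is at most $(1-\pi)^{-1/2}$ times as long as the naive one. This bound is infinite at $\pi=1$. For convex shape constraints, and for the positive part of the slope, we obtain the sharp factor $\sqrt2$ at $\pi=1$.

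The second-order Stein identity of Bellec and Zhang (2021) gives unconditional variances for related estimators, but not finite-sample normal tail bounds. Cross-validation tends to track average performance rather than that of the fitted model (Bates, Hastie and Tibshirani, 2024). Large-sample inference for fitted models is developed by Fava (2025) using repeated splits, by Takano et al. (2026) using the bootstrap, and by Park and Lee (2026) using a single logistic fit.

Section 2 describes the procedure in KCR's setting, and Section 3 gives the general formulation. Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Motivating Example: A 0–100 Activity Score

Let $Y$ indicate survival, let $\mathbf X$ contain the physical behaviors, and let $\mathbf Z$ contain an intercept and demographic covariates. With $H$ the logistic distribution function, consider

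$$
\operatorname{pr}(Y=1\mid \mathbf X,\mathbf Z)=H\{b(\mathbf X)^{\rm T}\theta+\mathbf Z^{\rm T}\gamma\},\qquad \theta\in C. \tag{1}
$$

Here $b$ is a basis for additive piecewise linear functions of the behaviors. Monotonicity and concavity are homogeneous linear inequalities in $\theta$, so $C$ is a polyhedral cone. The published score is $100\,b(\mathbf X)^{\rm T}\widehat\theta/T$ plus a constant, where $T$ is the sum of the ranges of the fitted components.

Regressing $Y$ on this score and $\mathbf Z$ in the same data gives a slope $\widetilde\beta$ and a naive standard error $\mathrm{se}$. The slope always equals $T/100$, even if the behaviors are pure noise. Let $\tau=\widetilde\beta/\mathrm{se}$, and let $k$ be the number of parameters in $\widehat\theta$ left free by the active constraints. Writing $x^+=\max(x,0)$, our 95% interval is

$$
\widetilde\beta\left(1-\frac{k-1}{\tau^2}\right)^{+}\ \pm\ 1.96\,\sqrt2\,\mathrm{se}. \tag{2}
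$$

For illustration, take $\tau=5$ and $k=10$. The naive interval runs from $0.61\widetilde\beta$ to $1.39\widetilde\beta$, while (2) runs from $0.09\widetilde\beta$ to $1.19\widetilde\beta$.

## 3 Methodology

### 3.1 Basic Formulation

Let $Y\sim N(\mu,\sigma^2I_n)$, with $\sigma$ known and $\mu$ arbitrary. Let $C\subset\mathbb R^n$ be a closed convex cone, and let $P$ be Euclidean projection onto $C$. To adjust for covariates, first project $Y$, $\mu$ and $C$ onto their orthogonal complement. The projected cone is assumed closed, as it is when $C$ is polyhedral. Define

$$
R=\|PY\|,\qquad u=PY/R,\qquad \eta=u^{\rm T}\mu .
$$

The unit vector $u$ is the score. Its in-sample slope is $R$, with naive standard error $\sigma$. Its *true slope* $\eta$ is the expected slope when new responses are regressed on $u$. Rescaling the score multiplies $R$, $\eta$ and the standard error by the same known number.

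Let $M$ be the Jacobian of $P$ at $Y$, which exists almost surely. The degrees of freedom are $k=\operatorname{tr}M$ (Meyer and Woodroofe, 2000). For a polyhedral cone, $k$ is the dimension of the face whose relative interior contains $PY$. Put

$$
\widehat\eta=R-(k-1)\sigma^2/R .
$$

If $R=0$ there is no score. We then set $u=0$ and $\eta=\widehat\eta=0$, and report the interval $\{0\}$.

Our target is $\eta^+$, so all scores that point the wrong way count as having no value. Some such truncation is needed for a conditional guarantee of bounded width. Indeed, if $C$ is a half-line and $c$ is fixed, the laws of $R$ given $R>0$ under $\eta$ and $\eta-c$ merge as $\eta\to-\infty$.

### 3.2 Conditioning on the Score

When $R>0$, we have $Mu=u$. Let $a_1,\dots,a_{n-1}\in[0,1]$ be the other eigenvalues of $M$, and put

$$
J(r)=\prod_{j=1}^{n-1}(1-a_j+a_jr/R).
$$

For a polyhedral cone, $J(r)\propto r^{k-1}$.

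**Lemma 1.** *On $\{R>0\}$, the function $J$ is determined up to a constant factor by $(u,Y-PY)$. Given $(u,Y-PY)$, the density of $R$ is proportional to*

$$
J(r)\exp\{-(r-\eta)^2/(2\sigma^2)\},\qquad r>0. \tag{3}
$$

We claim no novelty for this lemma. It has the form of the densities in Yang et al. (2016) and Taylor et al. (2016). We include a proof so that no regularity of $C$ need be assumed.

Let $F_\eta$ be the distribution function of (3). Then $F_\eta(R)$ is conditionally uniform, and it is strictly decreasing in $\eta$ because the family has monotone likelihood ratio. The exact equal-tailed interval is

$$
\mathcal I_\alpha=\{t:\ \alpha/2\le F_t(R)\le1-\alpha/2\}.
$$

## 4 Theory

Throughout, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

### 4.1 Coverage and Precision

**Theorem 1.** *Let $0<\alpha\le0.05$. For every closed convex cone $C$ and every $\mu$, the following hold almost surely on $\{R>0\}$.*

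*(a) Each one-sided error is controlled conditionally on the score:*

$$
\operatorname{pr}(\eta^+>\widehat\eta^++\sqrt2z\sigma\mid u)\le\alpha/2,\qquad
\operatorname{pr}(\eta^+<\widehat\eta^+-\sqrt2z\sigma\mid u)\le\alpha/2 .
$$

*(b) Every $t\in\mathcal I_\alpha$ satisfies $|t^+-\widehat\eta^+|\le\sqrt2z\sigma$.*

*(c) $E\{(\widehat\eta^+-\eta^+)^2\mid u\}\le2\sigma^2$.*

*For $0.05<\alpha<1$, parts (a) and (b) hold if the lower limit is decreased by $\sigma^2/R$.*

Part (a) justifies (2) in the normal model. Part (b) bounds the length of the exact interval, truncated at zero, for every data set. The exact interval can be shorter: for a polyhedral cone with $k$ fixed and $R/\sigma\to\infty$, it approaches the Wald interval $R\pm z\sigma$.

The positive part also matters in (c). If $C$ is a two-dimensional subspace, the untruncated estimator $\widehat\eta$ has infinite mean squared error.

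### 4.2 Comparison with Sample Splitting

Represent a split with training fraction $\pi$ by independent vectors

$$
Y_{in}\sim N(\mu,\sigma^2I/\pi),\qquad Y_{out}\sim N\{\mu,\sigma^2I/(1-\pi)\}.
$$

This is exact when the replicates at every design point are divided in the same proportion. Let $\eta_\pi$ be the true slope of the score fitted to $Y_{in}$, so that $\eta_1=\eta$. The held-out estimate of $\eta_\pi$ has variance $\sigma^2/(1-\pi)$.

**Proposition 1.** *For every closed convex cone and every $\mu$:*

*(a) $\eta_\pi$ is stochastically nondecreasing in $\pi\in(0,1]$.*

*(b) There is an estimator of $\eta_\pi^+$ whose mean squared error, given the score, is at most $\sigma^2/(1-\pi/2)$.*

The half split thus gives an interval of the same width as Theorem 1, for a score that is stochastically no better. More generally, each training observation counts as half of a validation observation. Any split can be replaced by one with training fraction $\min(2\pi,1)$ without increasing the worst-case mean squared error.

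### 4.3 Optimality and the Role of Convexity

Consider an additive score with $m$ orthogonal components, each restricted to the same closed cone $C_0\subset\mathbb R^p$, where $C_0\ne\{0\}$. Then $C=C_0^m$. Take $\sigma=1$. The quantities $R$, $u$ and $\eta$ remain defined for nonconvex $C_0$, because the nearest point is almost surely unique.

**Theorem 2.** *Fix $\alpha\in(0,1)$. Let $I_m(Y)$ be any intervals with $\inf_\mu\operatorname{pr}_\mu(\eta^+\in I_m)\ge1-\alpha$, and let $\delta_m(Y)$ be any estimators.*

*(a) If $C_0$ is a convex polyhedral cone, then*

$$
\liminf_{m\to\infty}\sup_\mu E_\mu|I_m|\ge2\sqrt2z,\qquad
\liminf_{m\to\infty}\sup_\mu E_\mu(\delta_m-\eta^+)^2\ge2 .
$$

*(b) If $C_0$ is the union of the two nonnegative half-axes in $\mathbb R^2$, both limits are infinite.*

The competitors in (a) need only unconditional coverage and need not have fixed width. Theorem 1 is therefore asymptotically minimax for every polyhedral shape of component.

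In (b), each component merely chooses the better of two candidate shapes. The fit then jumps, and the jump contributes the search degrees of freedom studied by Tibshirani (2015). Part (b) says that the resulting slope cannot be determined to bounded accuracy. Enlarging $C_0$ to its convex hull restores the factor $\sqrt2$.

### 4.4 Binary Responses

Return to model (1) with $n$ independent and identically distributed observations. Assume that the vector $\{b(\mathbf X),\mathbf Z\}$ is bounded, has fixed dimension, and has a nonsingular second moment matrix. Assume that $C$ is polyhedral and that $(\theta,\gamma)$ lies in a compact set $\Theta$ on which $\theta\in C$. The set $\Theta$ may include $\theta=0$.

Let $(\widehat\theta,\widehat\gamma)$ maximize the likelihood subject to $\theta\in C$. For $\widehat\theta\neq0$, define the following.

- $\beta^*$ is the coefficient of $b(\mathbf X)^{\rm T}\widehat\theta$ in the population logistic regression of $Y$ on that variable and $\mathbf Z$, with $\widehat\theta$ held fixed.
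- $1/R$ is the naive standard error of the corresponding in-sample coefficient, which equals 1. Thus $R=\tau$.
- $k$ is the dimension of the face of $C$ whose relative interior contains $\widehat\theta$.

**Theorem 3.** *Compute $F$ with $J(r)=r^{k-1}$ and $\sigma=1$. For every $x\in[0,1]$,*

$$
\sup_\Theta\left|\operatorname{pr}\{\widehat\theta\ne0,\ F_{R\beta^*}(R)\le x\}-x\operatorname{pr}(\widehat\theta\ne0)\right|\to0 .
$$

*Consequently, for $\alpha\le0.05$,*

$$
\limsup_{n\to\infty}\sup_\Theta\operatorname{pr}\left[\widehat\theta\ne0,\ \left|(\beta^*)^+-\{1-(k-1)/R^2\}^+\right|>\sqrt2z/R\right]\le\alpha .
$$

Multiplying the interval by $T/100$ gives (2). One procedure therefore covers null, weak and strong effects.

## 5 Discussion

Under convex shape constraints, the investigator can build the score from the whole cohort and still validate it with the precision of a half-sample holdout. The calculation needs only the in-sample slope, its standard error, and a count of free parameters.

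The results have limits. The finite-sample theory assumes normal errors with known variance. The logistic theory assumes a fixed dimension and a correct model. We treat one response used in both stages, as in KCR's application, rather than their general pair of responses.

Convexity is a real restriction. The shape classes in KCR's Table 1 are convex cones, but the three-parameter logistic curves that they use to represent some of those shapes are not, and our guarantee does not cover those curves. Sample splitting remains valid for arbitrary fitting methods, and Theorem 2(b) shows that it cannot always be dispensed with.

## Appendix: Technical Arguments

By scaling, we take $\sigma=1$. The standard normal density is $\phi$. We use Moreau's decomposition: $x=Py$ if and only if $x\in C$, $y-x$ lies in the polar cone, and $x^{\rm T}(y-x)=0$.

### A.1 Proof of Lemma 1

The argument is the group disintegration used by Liu and Sabatti (2000). The map $P$ is monotone, is 1-Lipschitz, and is the gradient of $\|Py\|^2/2$. It is therefore differentiable almost everywhere, and its Jacobian is symmetric with eigenvalues in $[0,1]$ wherever it exists.

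For $t>0$, put $S_ty=y+(t-1)Py$. Moreau's decomposition gives $P(S_ty)=tPy$. Hence $Mu=u$, $S_sS_t=S_{st}$, and each $S_t$ is bi-Lipschitz. The orbits are the level sets of $(u,y-Py)$.

Let $\mathcal E$ be the set where $Py\ne0$ and $P$ is differentiable. At $y\in\mathcal E$, the Jacobian determinant of $S_t$ is

$$
D(t,y)=t\prod_j(1-a_j+ta_j)=tJ(tR)>0 .
$$

The Lipschitz inverse $S_{1/t}$ is therefore differentiable at $S_ty$, and so is $P$. Thus $\mathcal E$ is a union of orbits, and the chain rule gives $D(st,y)=D(s,S_ty)D(t,y)$. This proves the assertion about $J$.

Let $p$ be the density of $Y$. For bounded $g$, define

$$
N(y)=\int_0^\infty p(S_ty)D(t,y)\frac{dt}t,\qquad
\bar g(y)=\frac1{N(y)}\int_0^\infty g(S_ty)p(S_ty)D(t,y)\frac{dt}t .
$$

Then $N(S_ty)=N(y)/D(t,y)$, and $\bar g$ is constant on orbits. If $\chi$ is bounded and constant on orbits, the substitution $x=S_ty$ gives

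$$
\int_{\mathcal E}\chi\bar gp
=\int_{\mathcal E}\chi(x)g(x)p(x)\left\{\int_0^\infty\frac{p(S_{1/t}x)D(1/t,x)}{N(x)}\frac{dt}t\right\}dx
=\int_{\mathcal E}\chi gp .
$$

So $\bar g$ is the conditional expectation of $g$ given the orbit. Finally, $p(S_ty)\propto\exp\{-(tR-\eta)^2/2\}$ as a function of $t$. Setting $r=tR$ gives (3). ∎

### A.2 Two Preliminary Facts

**A differential inequality.** Drop the factors of $J$ with $a_j=0$, and write $J(r)\propto\prod_j(r+c_j)$ with $c_j=R(1-a_j)/a_j\ge0$. The $c_j$ depend only on the orbit. Define

$$
\psi(r)=r-\sum_j\frac1{r+c_j},\qquad \psi_1(r)=\psi(r)-\frac1r .
$$

The density (3) is proportional to $e^{-V}$, where $V'=\psi-\eta$. Also $\psi(R)=\widehat\eta$. Both $\psi$ and $\psi_1$ are strictly increasing and tend to infinity. We have $\psi(0+)\le0$ and $\psi_1(0+)=-\infty$, and $\psi'$ is nonincreasing. Since $(r+c)^{-2}\le r^{-1}(r+c)^{-1}$ for $c\ge0$,

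$$
\psi'(r)\le2-\psi(r)/r,\qquad \psi_1'(r)\le2-\psi_1(r)/r . \tag{A.1}
$$

These inequalities are the source of the constant 2.

**A signed-root comparison.** This device is in the spirit of Zubkov and Serov (2013). Let $X$ have density proportional to $e^{-U}$ on an interval. Suppose $U$ is smooth, $U'$ has the sign of $x-x_0$, and $U''(x_0)>0$. Put

$$
w(x)=\operatorname{sign}(x-x_0)\,[2\{U(x)-U(x_0)\}]^{1/2},\qquad
A(x)=\frac{U'(x)^2}{w(x)^2}=\frac{\int_{x_0}^xU'U''}{\int_{x_0}^xU'} ,
$$

with $A(x_0)=U''(x_0)$. Thus $A(x)$ is a weighted average of $U''$ between $x_0$ and $x$, and $A'$ has the sign of $U'\cdot(U''-A)$.

On the range of $w$, the density of $w(X)$ is proportional to $\phi A^{-1/2}$. Comparing the mass on the two sides of $w(x)$ with the normal mass gives two statements.

(i) If $A$ is nonincreasing and the range of $w$ is unbounded above, then $\operatorname{pr}(X\le x)\le\Phi\{w(x)\}$.

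(ii) If $A\le A(x)$ to the left of $x$, $A\ge A(x)$ to the right of $x$, and the range of $w$ is $\mathbb R$, then $\operatorname{pr}(X\le x)\ge\Phi\{w(x)\}$.

### A.3 Proof of Theorem 1

Put $L=\sqrt2z$. In Steps 1 and 2, the data are fixed and $t$ is a candidate value of the slope.

**Step 1: if $t>\widehat\eta^++L$, then $F_t(R)<\alpha/2$.** Take $U=V$ with slope $t$. Its minimum is interior because $t>0\ge\psi(0+)$. Since $U''=\psi'$ is nonincreasing, so is $A$, and (i) applies.

We have $w(R)<0$ because $\psi(R)<t$. Substitute $y=\psi(r)$, and note from (A.1) that $\psi'\le2$ wherever $\psi\ge0$. Then

$$
w(R)^2=2\int_{\widehat\eta}^{t}\frac{t-y}{\psi'\{\psi^{-1}(y)\}}\,dy
\ \ge\ \int_{\widehat\eta^+}^{t}(t-y)\,dy\ >\ \frac{L^2}2=z^2 .
$$

Hence $F_t(R)<\Phi(-z)=\alpha/2$.

**Step 2: if $t=\widehat\eta-L\ge0$, then $F_t(R)\ge1-\alpha/2$.** Here we work on the logarithmic scale. Take $U(s)=V(e^s)-s$ with slope $t$, and write $r=e^s$. Then

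$$
U'(s)=r\{\psi_1(r)-t\},\qquad
\frac{U''(s)}r=2r-t-\sum_j\frac{c_j}{(r+c_j)^2}.
$$

The function $U$ has a unique critical point $s_0$ and tends to infinity at both ends.

The ratio $U''(s)/r$ is increasing, and at $s_0$ it equals $r\psi_1'(r)>0$. It follows that $U''\le U''(s_0)$ to the left of $s_0$, and that $U''$ increases to the right of $s_0$. The same two statements then hold for $A$. So (ii) applies at every point to the right of $s_0$.

Because $\alpha\le0.05$, we have $L^2\ge7$. Also $R\ge\widehat\eta\ge L$. Therefore

$$
\ell=\psi_1(R)-t=L-1/R>0,
$$

which shows that $\log R>s_0$. Substitute $x=\psi_1(r)-t$. For $0\le x\le\ell$ we have $r\le R$ and $\psi_1(r)\ge x$, so (A.1) gives $\psi_1'(r)\le2-x/R$. Hence

$$
w(\log R)^2\ \ge\ \int_0^\ell\frac{x\,dx}{1-x/(2R)}
\ \ge\ \frac{\ell^2}2\left(1+\frac{\ell}{3R}+\frac{\ell^2}{8R^2}\right). \tag{A.2}
$$

Let $\epsilon=1/(RL)$, so that $\epsilon\le1/7$. Then $\ell=L(1-\epsilon)$ and $\ell/R=L^2\epsilon(1-\epsilon)\ge6\epsilon$. The last factor in (A.2) is thus at least $1+2\epsilon+4.5\epsilon^2$. On the other hand,

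$$
(1-\epsilon)^{-2}=1+2\epsilon+\frac{\epsilon^2(3-2\epsilon)}{(1-\epsilon)^2}\le1+2\epsilon+\frac{49}{12}\epsilon^2 ,
$$

and $49/12<4.5$. We conclude that $w(\log R)^2\ge L^2/2=z^2$, and (ii) gives $F_t(R)\ge\Phi(z)$.

For general $\alpha$, take $t=\widehat\eta-1/R-L\ge0$ instead. Then $\ell=L$, and (A.2) gives the same conclusion immediately.

**Step 3: parts (a) and (b).** If $t^+>\widehat\eta^++L$, Step 1 gives $F_t(R)<\alpha/2$. If $t^+<\widehat\eta^+-L$, then $\widehat\eta-L>0$ and $t<\widehat\eta-L$. Step 2 and strict monotonicity in $t$ then give $F_t(R)>1-\alpha/2$. This proves (b).

Taking $t=\eta$ proves (a), because $F_\eta(R)$ is uniform given the orbit. The same reasoning applies to the modified lower limit.

**Step 4: part (c).** Condition on the orbit, and let $f$ be the density (3), so that $f'=-(\psi-\eta)f$. Put $q=\psi^+-\eta^+$. The map $x\mapsto x^+$ is nondecreasing and 1-Lipschitz, so $q^2\le q(\psi-\eta)$. Also $q(0+)=-\eta^+\le0$. Integration by parts and (A.1) give

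$$
Eq(R)^2\le-\int_0^\infty qf'=q(0+)f(0+)+E\left[\psi'(R)1\{\psi(R)>0\}\right]\le2 .
$$

Since $q(R)=\widehat\eta^+-\eta^+$, the proof is complete. ∎

### A.4 Proof of Proposition 1

(a) Let $G\sim N(0,I)$, and let $u_s$ be the score fitted to $s\mu+G$. By scale invariance, $\eta_\pi$ has the law of $u_s^{\rm T}\mu$ with $s=\sqrt\pi$. The vector $u_s$ maximizes $v^{\rm T}(s\mu+G)$ over $v\in C$ with $\|v\|\le1$. Therefore

$$
(u_s-u_{s'})^{\rm T}(s\mu+G)\ge0\ge(u_s-u_{s'})^{\rm T}(s'\mu+G).
$$

Subtracting shows that $u_s^{\rm T}\mu$ is nondecreasing in $s$ for every $G$.

(b) The case $\pi=1$ is Theorem 1(c). For $\pi<1$, compute $u$ and $\widehat\eta$ from $Y_{in}$, using variance $1/\pi$. With $\omega=\pi/(2-\pi)$, set

$$
\delta=\{\omega\widehat\eta^++(1-\omega)u^{\rm T}Y_{out}\}^+ .
$$

Since $\{\omega\eta_\pi^++(1-\omega)\eta_\pi\}^+=\eta_\pi^+$,

$$
|\delta-\eta_\pi^+|\le\left|\omega(\widehat\eta^+-\eta_\pi^+)+(1-\omega)(u^{\rm T}Y_{out}-\eta_\pi)\right| .
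$$

The second summand has mean zero given $Y_{in}$. By Theorem 1(c), the conditional mean square is at most

$$
\frac{2\omega^2}{\pi}+\frac{(1-\omega)^2}{1-\pi}=\frac1{1-\pi/2}. \qquad\blacksquare
$$

### A.5 Proof of Theorem 2

We use the standard tools of local asymptotic normality (van der Vaart, 1998, Chapters 6–8). In this section $P$ projects onto $C_0$, and $G\sim N(0,I_p)$. The identity $y^{\rm T}Py=\|Py\|^2$ holds for every closed cone, convex or not. Define

$$
v=\sup_h\frac{[E\{(PG)^{\rm T}\nabla h(G)\}]^2}{E\{h(G)^2\}\,E\|PG\|^2}. \tag{A.3}
$$

The supremum is over nonzero polynomials. By density, it may equally be taken over the Gaussian Sobolev space $W^{1,2}$.

**Step 1: the value of $v$.** In case (a), Stein's identity turns the expectation in the numerator into $E\{h(G)(\|PG\|^2-k)\}$, where $k$ is the face dimension. By Lemma 1 with $\mu=0$, the variable $\|PG\|^2$ is $\chi^2_k$ given $k$. Hence

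$$
v=\frac{E(\|PG\|^2-k)^2}{E\|PG\|^2}=\frac{2Ek}{Ek}=2 .
$$

In case (b), the normal component of $Py$ jumps by $\sqrt2y_1$ across the positive diagonal. Take smooth functions $0\le h_\epsilon\le1$ supported within $\epsilon$ of a compact segment of that diagonal, with a fixed nonzero profile on the diagonal. Then $Eh_\epsilon(G)^2=O(\epsilon)$.

Integration by parts on each side of the diagonal shows that $E\{(PG)^{\rm T}\nabla h_\epsilon(G)\}$ is a fixed nonzero boundary integral plus $O(\epsilon)$. Hence $v=\infty$.

**Step 2: a family of priors.** Fix $s$ with $1\le s^2<v$, and fix $\epsilon>0$. Choose a mean-zero polynomial $h_0$ whose ratio in (A.3) exceeds $s^2$. Then choose $a>0$ so small that the ratio exceeds $s^2(1+a)$ and that $\operatorname{pr}\{|N(0,a)|>\epsilon\}<\epsilon$.

Let $\mu_1\sim N(0,aI_p)$ and $Y_1\mid\mu_1\sim N(\mu_1,I_p)$. Put $c=a/(1+a)$. Then $e_1=\mu_1-cY_1$ is $N(0,cI_p)$ and is independent of $Y_1$. For a mean-zero function $g$, write

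$$
h(Y_1)=E\{g(\mu_1)\mid Y_1\},\qquad
\kappa=\frac{E\{g(\mu_1)\,e_1^{\rm T}PY_1\}}{(E\|PY_1\|^2)^{1/2}} .
$$

The map $g\mapsto h$ is triangular and invertible on polynomials, and Stein's identity gives $E\{g(\mu_1)e_1\mid Y_1\}=\nabla h(Y_1)$. We may therefore choose $g$ so that $h(y)=h_0(y/\sqrt{1+a})$. For this choice, $\kappa^2/Eh(Y_1)^2$ is the ratio in (A.3) divided by $1+a$, so it exceeds $s^2$.

Both $\kappa$ and $Eh(Y_1)^2$ are continuous in $g\in L^2$. Approximating and rescaling, we obtain a bounded mean-zero $g$ with $\kappa=1$ and $s_1^2:=1/Eh(Y_1)^2>s^2$.

For $t\in[0,K]$ and large $m$, let $\mu_1,\dots,\mu_m$ be independent with density $1+tg/\sqrt m$ relative to $N(0,aI_p)$. Give $t$ the uniform prior on $[0,K]$.

**Step 3: the slope reveals $t$.** We have

$$
\eta-cR=R^{-1}\sum_{j=1}^me_j^{\rm T}PY_j .
$$

Under $t=0$, this is asymptotically $N(0,c)$. It is jointly asymptotically normal with $m^{-1/2}\sum_jg(\mu_j)$, with covariance $\kappa=1$. By Le Cam's third lemma, $\eta-cR$ converges under $t$ to $N(t,c)$. Also $R\to\infty$ in probability, so $\eta^+=\eta$ with probability tending to one.

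Given any interval $I$, let $I'$ be $I-cR$ enlarged by $\epsilon$ at each end. Then, for $0<\lambda\le1$,

$$
\operatorname{pr}(\eta^+\in I)-\lambda E|I|\le\operatorname{pr}(t\in I')-\lambda E|I'|+3\epsilon+o(1). \tag{A.4}
$$

**Step 4: reduction to a normal mean.** The likelihood ratio of $Y$ under $t$ relative to $t=0$ is

$$
\Lambda_t=\prod_{j=1}^m\{1+th(Y_j)/\sqrt m\}.
$$

Let $\bar\Lambda=K^{-1}\int_0^K\Lambda_t\,dt$. Maximizing pointwise over sets $I'$ gives

$$
\operatorname{pr}(t\in I')-\lambda E|I'|\le E_0\int_0^K(K^{-1}\Lambda_t-\lambda\bar\Lambda)^+dt . \tag{A.5}
$$

Put $\Delta_m=m^{-1/2}\sum_jh(Y_j)$. Since $h$ is bounded, $\Lambda_t-\exp\{t\Delta_m-t^2/(2s_1^2)\}\to0$ in $L^1$, uniformly on $[0,K]$. Moreover, $\Delta_m$ converges to $N(0,s_1^{-2})$ and has bounded exponential moments.

The right side of (A.5) therefore converges to its value for one $N(t,s_1^2)$ observation. Write $\phi_s$ for the $N(0,s^2)$ density, and put $\rho(x)=\int_0^K\phi_{s_1}(x-t)\,dt$. The limit is

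$$
\frac1K\int_0^K\!\!\int\{\phi_{s_1}(x-t)-\lambda\rho(x)\}^+dx\,dt
\ \le\ \Gamma_{s_1}(\lambda)+\frac1K\int_0^K\!\!\int\min\{\phi_{s_1}(x-t),1-\rho(x)\}\,dx\,dt ,
$$

where

$$
\Gamma_s(\lambda)=\int(\phi_s-\lambda)^+=\max_{x\ge0}\{2\Phi(x/s)-1-2\lambda x\}.
$$

The last double integral, divided by $K$, tends to zero as $K\to\infty$ by dominated convergence. Choose $K$ so that it is below $\epsilon$. Since $\Gamma_{s_1}\le\Gamma_s$, (A.4) and (A.5) give

$$
\limsup_m\{\operatorname{pr}(\eta^+\in I_m)-\lambda E|I_m|\}\le\Gamma_s(\lambda)+4\epsilon \tag{A.6}
$$

for every $\lambda\in(0,1]$ and every sequence of intervals.

**Step 5: conclusion.** Take $\lambda=\phi_s(sz)$, for which $\Gamma_s(\lambda)=1-\alpha-2\lambda sz$. For intervals with coverage $1-\alpha$, (A.6) yields

$$
\liminf_m\sup_\mu E_\mu|I_m|\ge2sz-4\epsilon/\lambda .
$$

Next take $I_m=\delta_m\pm x$ and $\lambda=\phi_s(x)$. Then (A.6) yields

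$$
\liminf_m\operatorname{pr}(|\delta_m-\eta^+|>x)\ge2\Phi(-x/s)-4\epsilon .
$$

By Fatou's lemma, the lower limit of the Bayes risk is at least $\int_0^\infty2x\{2\Phi(-x/s)-4\epsilon\}^+dx$. This integral tends to $s^2$ as $\epsilon\to0$. Letting $\epsilon\to0$ and then $s^2\uparrow v$ proves both parts. ∎

### A.6 Proof of Theorem 3

It suffices to consider convergent sequences $(\theta_n,\gamma_n)$ in $\Theta$ of the following two types.

- Case 1: $\sqrt n\theta_n\to\mu$.
- Case 2: $\sqrt n\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to u_0$.

Change coordinates so that the limiting information for $\theta$, with $\gamma$ profiled out, is the identity. The cone remains polyhedral. Let $P$ project onto it, and put $u=\widehat\theta/\|\widehat\theta\|$.

The log-likelihood is concave and the true value is feasible. With bounded covariates and nonsingular information, it follows in the usual way that $(\widehat\theta,\widehat\gamma)-(\theta_n,\gamma_n)=O_P(n^{-1/2})$.

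Let $g_n$ be $n^{-1/2}$ times the $\theta$-gradient of the log-likelihood at the maximum. Expand the gradient about the truth and eliminate $\gamma$, whose gradient is zero. This gives

$$
g_n=\xi_n-\sqrt n(\widehat\theta-\theta_n)+o_P(1),
$$

where the efficient score $\xi_n$ converges to $N(0,I)$. By the Kuhn–Tucker conditions, $g_n$ lies in the polar cone and is orthogonal to $\widehat\theta$. Moreau's decomposition therefore gives

$$
\sqrt n\widehat\theta=Py_n,\qquad y_n:=\sqrt n\widehat\theta+g_n=\sqrt n\theta_n+\xi_n+o_P(1).
$$

Consistency of the observed information gives $R=\|Py_n\|\{1+o_P(1)\}$.

Let $\gamma^*$ be the population coefficient of $\mathbf Z$ that accompanies $\beta^*$. The population log-likelihood at $(\beta^*\widehat\theta,\gamma^*)$ is at least its value at $(\widehat\theta,\widehat\gamma)$. So $(\beta^*\widehat\theta,\gamma^*)$ is also within $O_P(n^{-1/2})$ of the truth.

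Expanding its population score equations and eliminating $\gamma$ gives $u^{\rm T}\sqrt n(\beta^*\widehat\theta-\theta_n)=o_P(1)$. Equivalently,

$$
\beta^*\|Py_n\|=u^{\rm T}\sqrt n\theta_n+o_P(1). \tag{A.7}
$$

*Case 1.* Here $y_n$ converges to $N(\mu,I)$. Outside a finite union of hyperplanes, the face containing $Py$ in its relative interior is locally constant. The direction $u$ is continuous wherever $Py\ne0$. By (A.7) and the continuous mapping theorem, the indicator of $\{\widehat\theta\ne0\}$ and the triple $(R,R\beta^*,k)$ on that event converge jointly to their counterparts in Section 3. Lemma 1 gives the first assertion along the sequence.

*Case 2.* Here $R\to\infty$ and $u\to u_0$ in probability. Since $\|Py_n\|=u^{\rm T}y_n$, (A.7) gives

$$
\|Py_n\|(1-\beta^*)=u_0^{\rm T}\xi_n+o_P(1).
$$

Thus $R-R\beta^*$ converges to $N(0,1)$, and $R\beta^*\to\infty$ in probability. For each of the finitely many values of $k$, dominated convergence shows that $F_t(t+x)\to\Phi(x)$ uniformly in $x$ as $t\to\infty$. Hence $F_{R\beta^*}(R)$ is asymptotically uniform, which gives the first assertion along this sequence as well.

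The second assertion follows from the first and Theorem 1(b), which is a deterministic statement about $F$. ∎
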